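\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb R}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Xres}{\Xi^{\mathrm{res}}}
\newcommand{\xires}{\widehat{\xi}_n^{\,\mathrm{res}}}
\newcommand{\Tan}{\mathcal T}

\begin{document}

\title{An elementary proof of the limit theorem for maximum likelihood estimates in reduced-rank multivariate generalised linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rank restriction in a multivariate generalised linear model makes the parameter space non-convex, and the likelihood need not attain its supremum. Bura, Duarte, Forzani, Smucler and Sued showed that approximate maximisers nevertheless exist and are consistent and asymptotically normal. We give a short proof of their theorem from Taylor's formula, the law of large numbers, the central limit theorem and a Schur complement. On the restricted space, the component of the score normal to the restriction can be absorbed into the Taylor remainder. Completing a square then gives the rate of convergence and the limit law together.
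\end{abstract}

\noindent{\it Keywords:} M-estimation; exponential family; rank restriction; concavity; Schur complement

\section{Introduction}

In a multivariate generalised linear model, a response $Y\in\real^q$ given predictors $X\in\real^p$ follows an exponential family whose natural parameter is an affine function of $X$. The reduced-rank version requires a block $\beta_1$ of the coefficient matrix to have a given rank $d$, so that
\[
\beta_1=BC,
\]
where $B$ has $d$ columns and $C$ has $d$ rows. The log-likelihood is concave in $\beta_1$, but in general the set of matrices of rank $d$ is neither convex nor closed, and the factors are not identifiable.

For the linear model, the theory goes back to Anderson (1951) and Izenman (1975) [see Reinsel and Velu (1998)]. Yee and Hastie (2003) carried the rank restriction over to generalised linear models. Gilbert and Zem\v{c}\'ik (2006) studied asymptotic normality in Gaussian and non-Gaussian reduced-rank models and related maximum likelihood to minimum distance estimation. Bura, Duarte, Forzani, Smucler and Sued (2017, Theorem~3.3) proved existence, consistency and asymptotic normality for approximate maximisers of the restricted likelihood with random predictors. This is the theorem considered here. Their proof transfers the problem to a second parametrisation and applies Theorem~5.23 of van der Vaart (2000), which rests on empirical process theory.

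Restricted estimation also has a general theory. Chernoff (1954) and Geyer (1994) approximate the parameter space by a cone, Aitchison and Silvey (1958) use Lagrange multipliers, and Shapiro (1986) treats overparametrised models. More recently, Kapla and Bura (2025) worked with exponential families on embedded submanifolds, and Bastani (2024) with a quotient manifold of symmetric low-rank matrices.

In this paper we (a) obtain the linear expansion of a restricted concave M-estimator by comparing it with one explicit point of the restricted space, and (b) deduce the whole of Theorem~3.3 of Bura et al.\ (2017). No theorem on M-estimators is invoked. The step that shortens the argument is \eqref{absorb} below: on the restricted space, the score may be replaced by its projection on the tangent space. The approximating quadratic is then maximised at a point that almost satisfies the restriction, so no constrained problem remains to be solved and no preliminary rate of convergence is needed. The classical devices that we use are credited in Section~\ref{discussion}.

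Throughout, $\dot f$ and $\nabla^2f$ are the column gradient and the Hessian of a real function $f$, and $\nabla g$ is the Jacobian of a vector function $g$. Matrix components of a parameter are vectorised by columns.

\section{M-estimators}\label{Mest}

Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and write $P_nf=n^{-1}\sum_{i=1}^nf(Z_i)$. Let $\Xi$ be an open convex subset of a Euclidean space. The criterion function is $M_n(\xi)=P_nm_\xi$, where $m_\xi(z)$ is real-valued, measurable in $z$ and concave, hence continuous, in $\xi\in\Xi$. Fix a set $\Xres\subset\Xi$ containing the parameter of interest $\xi_0$. An estimator $\xires$ with values in $\Xres$ falls short of the supremum by
\[
A_n=\sup_{\xi\in\Xres}M_n(\xi)-M_n(\xires)\in[0,\infty].
\]
We keep the terminology of Bura et al.\ (2017).

\begin{definition}
The estimator $\xires$ is a weak M-estimator over $\Xres$ if $A_n\to0$ in probability, and a strong M-estimator if $nA_n\to0$ in probability.
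\end{definition}

Fix a positive definite matrix $J$, which will be the Fisher information in Section~\ref{GLM}, and put
\[
\langle u,v\rangle=u^TJv,\qquad \|v\|^2=\langle v,v\rangle,\qquad L_n(v)=M_n(\xi_0+v)-M_n(\xi_0).
\]
Our requirement on the criterion is a second order expansion at $\xi_0$.

\begin{condition}\label{Cquad}
There are random vectors $s_n=O_p(n^{-1/2})$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one,
\begin{equation}\label{quad}
\left|L_n(v)-\langle s_n,v\rangle+\tfrac12\|v\|^2\right|\le\varepsilon\|v\|^2\qquad\text{for all }\|v\|\le\delta.
\end{equation}
\end{condition}

This settles existence and consistency, whatever the shape of $\Xres$. The proofs are collected in Section~\ref{proofs}.

\begin{proposition}\label{Pcons}
Under Condition~\ref{Cquad}, a strong M-estimator over $\Xres$ exists, and every weak M-estimator over $\Xres$ converges to $\xi_0$ in probability.
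\end{proposition}

\subsection{Linear expansion of restricted M-estimators}

Call a vector $v$ \emph{feasible} if $\xi_0+v\in\Xres$. For the limit law we ask that the small feasible vectors agree with a linear subspace $\Tan$ up to a quadratic error. Let $\Pi$ be the orthogonal projection onto $\Tan$ for $\langle\cdot,\cdot\rangle$.

\begin{condition}\label{Cflat}
(a) As $v\to0$ through feasible vectors, $v-\Pi v=O(\|v\|^2)$.

(b) There is a continuous map $\gamma$, from a neighbourhood of $0$ in $\Tan$ to the feasible vectors, with $\gamma(t)=t+O(\|t\|^2)$ as $t\to0$.
\end{condition}

\begin{proposition}\label{Plin}
Under Conditions~\ref{Cquad} and~\ref{Cflat}, every strong M-estimator over $\Xres$ satisfies
\[
\xires-\xi_0=\Pi s_n+o_p(n^{-1/2}).
\]
\end{proposition}

\section{Asymptotic theory in reduced-rank multivariate generalised linear models}\label{GLM}

We now describe the model of Bura et al.\ (2017), state that it satisfies the two conditions of Section~\ref{Mest}, and obtain their theorem.

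\subsection{Exponential family}

Consider the densities, or probability mass functions,
\[
f_\eta(y)=\exp\{\eta^TT(y)-\psi(\eta)\}h(y),\qquad \eta\in H=\real^{k_1}\times H_2,
\]
where $H_2\subset\real^{k_2}$ is open and convex. The function $\psi$ is smooth on $H$, with
\begin{equation}\label{moments}
\dot\psi(\eta)=\E_\eta\{T(Y)\},\qquad \nabla^2\psi(\eta)=\var_\eta\{T(Y)\},
\end{equation}
and the last matrix is assumed positive definite.

\subsection{Multivariate generalised linear models}

Let $Z=(X,Y)$, with $X\in\real^p$. For $\xi=(\overline\eta_1,\beta,\overline\eta_2)$ in $\Xi=\real^{k_1}\times\real^{k_1\times p}\times H_2$, the natural parameter at $x$ is
\[
\begin{pmatrix}\overline\eta_1+\beta x\\ \overline\eta_2\end{pmatrix}=F(x)\xi\in H,\qquad
F(x)=\begin{pmatrix}(1,x^T)\otimes I_{k_1}&0\\0&I_{k_2}\end{pmatrix}.
\]
The model states that $Y$ given $X=x$ has density $f_{F(x)\xi_0}$. Apart from a term free of $\xi$, the conditional log-likelihood of one observation is
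\begin{equation}\label{loglik}
m_\xi(z)=T(y)^TF(x)\xi-\psi(F(x)\xi).
\end{equation}
It is concave in $\xi$, since its Hessian is $-J_\xi(x)$, where $J_\xi(x)=F(x)^T\nabla^2\psi(F(x)\xi)F(x)$. In the next condition, $|\cdot|$ is any norm on symmetric matrices.

\begin{condition}\label{Creg}
(a) $\pr\{F(X)v=0\}<1$ for every $v\ne0$.

(b) $\E\sup_{\xi\in\mathcal K}|J_\xi(X)|<\infty$ for some compact neighbourhood $\mathcal K\subset\Xi$ of $\xi_0$.
\end{condition}

Put $J=\E J_{\xi_0}(X)$. Since $v^TJv=0$ exactly when $F(X)v=0$ almost surely, (a) says that $J$ is positive definite. Write $W=J^{-1}$.

Condition~\ref{Creg} adds nothing to the hypotheses of Bura et al.\ (2017). Their Theorem~3.3 inherits the regularity conditions (47)--(50) of their Theorem~3.1, where $W$ is defined. Part (a) is the identifiability for which (47) is imposed, and without it $W$ does not exist. Part (b) is (50) for a single compact set. We do not assume (48) or (49).

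\begin{proposition}\label{Pglm}
Under Condition~\ref{Creg}, the criterion \eqref{loglik} satisfies Condition~\ref{Cquad} with $s_n=WP_n\dot m_{\xi_0}$, and $\sqrt n\,s_n\to N(0,W)$ in distribution.
\end{proposition}

\subsection{Partial reduced-rank multivariate generalised linear models}

Split $\beta=(\beta_1,\beta_2)$, where $\beta_1$ has $r\le p$ columns. For $d\le\min\{k_1,r\}$, let
\begin{equation}\label{res}
\Xres=\{\xi\in\Xi:\rank(\beta_1)=d\},
\end{equation}
and suppose that $\xi_0\in\Xres$. When $r=p$, the whole coefficient matrix is restricted. The set $\Xres$ is the image of
\[
g(\overline\eta_1,B,C,\beta_2,\overline\eta_2)=(\overline\eta_1,BC,\beta_2,\overline\eta_2),
\]
where $B\in\real^{k_1\times d}$ and $C\in\real^{d\times r}$ have rank $d$. Take any $\theta_0$ with $g(\theta_0)=\xi_0$, and let $\Tan$ be the column space of $G=\nabla g(\theta_0)$. With $\dagger$ denoting a generalised inverse, the projection onto $\Tan$ is
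\[
\Pi=G(G^TJG)^\dagger G^TJ.
\]
In the notation of Bura et al.\ (2017), $W$ is $W_{\xi_0}$ and $\Pi$ is $\Pi_{\xi_0(W_{\xi_0}^{-1})}$.

\begin{proposition}\label{Prank}
The space $\Tan$ does not depend on the choice of $\theta_0$, and the set \eqref{res} satisfies Condition~\ref{Cflat} with this $\Tan$.
\end{proposition}

The four propositions yield the main result, Theorem~3.3 of Bura et al.\ (2017).

\begin{theorem}\label{main}
Let $Y$ given $X=x$ have density $f_{F(x)\xi_0}$, with $\xi_0$ in the set \eqref{res}, and assume Condition~\ref{Creg}. Then a strong M-estimator for the log-likelihood \eqref{loglik} over $\Xres$ exists, and every weak M-estimator converges to $\xi_0$ in probability. Every strong M-estimator satisfies
\begin{equation}\label{influence}
\sqrt n\,(\xires-\xi_0)=\frac1{\sqrt n}\sum_{i=1}^n\Pi W\dot m_{\xi_0}(Z_i)+o_p(1),
\end{equation}
and this vector is asymptotically normal with mean zero and covariance matrix
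\[
\Pi W=G(G^TW^{-1}G)^\dagger G^T.
\]
\end{theorem}

\begin{remark}
The unrestricted model is the case $\Xres=\Xi$, $\Pi=I$, $\gamma(t)=t$ of Proposition~\ref{Plin}, and has asymptotic covariance $W$. The efficiency gained from the restriction is the positive semidefinite matrix $W-\Pi W=(I-\Pi)W(I-\Pi)^T$.
\end{remark}

\section{Application: Multinomial logit models}

Yee and Hastie (2003) and Bura et al.\ (2017) analyse marital status with a reduced-rank multinomial logit model. Here $k_2=0$, $\psi(\eta)=\log(1+\sum_{j=1}^{k_1}e^{\eta_j})$, and $T(Y)$ lists the indicators of all categories but one. By \eqref{moments}, $\nabla^2\psi$ is bounded, so Condition~\ref{Creg}(b) holds if $X$ has finite second moments. Condition~\ref{Creg}(a) says that no non-zero affine function of $X$ vanishes almost surely. Theorem~\ref{main} therefore applies to this model whenever $\var(X)$ is finite and non-singular.

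\section{Discussion}\label{discussion}

The proof in Bura et al.\ (2017) first treats the unrestricted estimator, by a Glivenko--Cantelli theorem. It then builds a second parametrisation and relates it to $g$, through five lemmas, a corollary and the ranks of two Jacobians. Finally it applies van der Vaart's Theorem~5.23 and the delta method. The proof below needs no unrestricted estimator, no empirical process theory and no Jacobian ranks, and the estimator is never reparametrised. Their Proposition~2.7, on criteria that need not be smooth or concave, is a separate result that we neither use nor reprove.

One could also reach the theorem by the method of Chernoff (1954) and Geyer (1994). That route needs consistency, a quadratic expansion and the tangent space, as ours does. It must then establish the $\sqrt n$ rate, show that the sets $\sqrt n(\Xres-\xi_0)$ converge, and justify passing to the limit in the maximisers over these moving sets. Here those three steps are replaced by the identity \eqref{absorb} and one comparison.

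The individual devices are classical. Extending a bound from a sphere to its exterior by concavity is the argument of Hjort and Pollard (2011), also used by Bura et al.\ (2017). Completing the square and comparing two values of the criterion appears in Pollard (1984, Chapter~VII) and in the proof of van der Vaart's Theorem~5.23, in both cases after a rate has been obtained. The Schur complement is the textbook local description of matrices of fixed rank [see Guillemin and Pollack (1974, Chapter~1)]. The part of the score that we discard corresponds to the multiplier term of Aitchison and Silvey (1958). Quadratic bounds like Condition~\ref{Cflat}(a) underlie the study of local maximisers in Shapiro (2000). Our contribution is to combine these into the following short and complete proof.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{Pcons}]
Take $\delta$ from Condition~\ref{Cquad} with $\varepsilon=1/4$, and fix $0<\rho\le\delta$. With probability tending to one, \eqref{quad} holds and $\|s_n\|\le\rho/8$. On this event,
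\[
L_n(v)\le\tfrac18\rho\|v\|-\tfrac14\|v\|^2\qquad\text{for }\|v\|\le\rho .
\]
So $L_n$ is bounded above on this ball, and is at most $-\rho^2/8$ on its boundary. If $\xi_0+v\in\Xi$ and $\|v\|\ge\rho$, put $\lambda=\rho/\|v\|\le1$. Concavity and $L_n(0)=0$ give
\[
L_n(v)\le\lambda^{-1}L_n(\lambda v)\le-\rho^2/8 .
\]
Since $\xi_0\in\Xres$, we have $L_n(\xires-\xi_0)\ge-A_n$. Hence $\|\xires-\xi_0\|<\rho$ on this event as soon as $A_n<\rho^2/8$, and weak M-estimators are consistent.

The same bounds show that $\sup_{\Xres}M_n$ is finite with probability tending to one. Fix a dense sequence in $\Xres$; by continuity, $M_n$ has the same supremum over it. Let $\xires$ be the first term at which $M_n$ is within $n^{-2}$ of the supremum, or the first term of the sequence if the supremum is infinite. This choice is measurable and is a strong M-estimator.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Plin}]
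Put $t_n=\Pi s_n=O_p(n^{-1/2})$, and let $v_n$ be any feasible random vectors with $v_n=o_p(1)$. Because $\Pi$ is self-adjoint and $s_n=o_p(1)$, Condition~\ref{Cflat}(a) gives
\begin{equation}\label{absorb}
\langle s_n-t_n,v_n\rangle=\langle s_n,v_n-\Pi v_n\rangle=o_p(1)\|v_n\|^2 .
\end{equation}
By Condition~\ref{Cquad}, $L_n(v_n)=\langle s_n,v_n\rangle-\frac12\|v_n\|^2+o_p(1)\|v_n\|^2$. We may therefore replace $s_n$ by $t_n$ and complete the square:
\begin{equation}\label{square}
2L_n(v_n)=\|t_n\|^2-\|v_n-t_n\|^2+o_p(1)\|v_n\|^2 .
\end{equation}
The vector $\gamma(t_n)$ is defined with probability tending to one; set it to $0$ otherwise. It is feasible and equals $t_n+O_p(n^{-1})$, so \eqref{square} gives $2L_n(\gamma(t_n))=\|t_n\|^2+o_p(n^{-1})$. For a strong M-estimator, $\widehat v_n=\xires-\xi_0$ thus satisfies
\[
2L_n(\widehat v_n)\ge2L_n(\gamma(t_n))-2A_n=\|t_n\|^2+o_p(n^{-1}).
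\]
By Proposition~\ref{Pcons}, \eqref{square} applies to $\widehat v_n$ as well. Hence, for some non-negative $\varepsilon_n=o_p(1)$,
\[
\|\widehat v_n-t_n\|^2\le\varepsilon_n\|\widehat v_n\|^2+o_p(n^{-1})\le2\varepsilon_n\|\widehat v_n-t_n\|^2+o_p(n^{-1}),
\]
where we used $\|\widehat v_n\|^2\le2\|\widehat v_n-t_n\|^2+2\|t_n\|^2$. Since $2\varepsilon_n\le1/2$ with probability tending to one, $\|\widehat v_n-t_n\|^2=o_p(n^{-1})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Pglm}]
By \eqref{moments}, the score $\dot m_{\xi_0}(Z)=F(X)^T\{T(Y)-\dot\psi(F(X)\xi_0)\}$ has conditional mean $0$ and conditional covariance $J_{\xi_0}(X)$ given $X$. It is therefore square integrable, with mean $0$ and covariance $J$. The central limit theorem gives $\sqrt n\,s_n\to N(0,WJW)=N(0,W)$.

On symmetric matrices use the norm $|S|=\sup_{\|v\|\le1}|v^TSv|$, and for small $\delta$ put
\[
\omega_\delta(x)=\sup_{\|\xi-\xi_0\|\le\delta}|J_\xi(x)-J_{\xi_0}(x)|.
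\]
As $\delta\to0$, $\omega_\delta(x)\to0$ by continuity of $\nabla^2\psi$, and $\E\,\omega_\delta(X)\to0$ by Condition~\ref{Creg}(b) and dominated convergence. Choose $\delta$ with $\E\,\omega_\delta(X)<\varepsilon$. For $\|v\|\le\delta$, Taylor's formula gives $L_n(v)=\langle s_n,v\rangle-\frac12v^T(P_nJ_\xi)v$ for some $\xi$ between $\xi_0$ and $\xi_0+v$. Thus
\[
\left|L_n(v)-\langle s_n,v\rangle+\tfrac12\|v\|^2\right|\le\tfrac12\left(P_n\omega_\delta+|P_nJ_{\xi_0}-J|\right)\|v\|^2 .
\]
The factor in parentheses does not depend on $v$, and converges to $\E\,\omega_\delta(X)<\varepsilon$ by the law of large numbers. This proves \eqref{quad}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prank}]
Let $B_0$ and $C_0$ be the factors in $\theta_0$. By the product rule, $v\in\Tan$ exactly when the $\beta_1$-component of $v$ equals $B'C_0+B_0C'$ for some matrices $B'$ and $C'$. This depends only on the column space of $B_0$ and the row space of $C_0$. These are the column and row spaces of the true coefficient $B_0C_0$, so $\Tan$ does not depend on $\theta_0$.

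Append columns to $B_0$ and rows to $C_0$ to obtain invertible matrices $U$ and $V$. Write the $\beta_1$-component of $v$ as $U\Delta V$, which is a linear change of coordinates. The $\beta_1$-component of $\xi_0+v$ is then
\[
U\begin{pmatrix}I_d+\Delta_{11}&\Delta_{12}\\ \Delta_{21}&\Delta_{22}\end{pmatrix}V,
\]
where some blocks may be empty. The matrices $B'C_0$ correspond to all $\Delta$ supported on the first $d$ columns, and the matrices $B_0C'$ to all $\Delta$ supported on the first $d$ rows. Hence $\Tan=\{v:\Delta_{22}=0\}$.

For small $v$, the point $\xi_0+v$ lies in $\Xi$ and $I_d+\Delta_{11}$ is invertible. By block elimination, the displayed matrix has rank $d+\rank\{\Delta_{22}-\Delta_{21}(I_d+\Delta_{11})^{-1}\Delta_{12}\}$. So a small $v$ is feasible if and only if
\begin{equation}\label{schur}
\Delta_{22}=\Delta_{21}(I_d+\Delta_{11})^{-1}\Delta_{12}.
\end{equation}
The right side is continuous, is $O(\|v\|^2)$, and does not involve $\Delta_{22}$. For small feasible $v$, setting $\Delta_{22}$ to zero gives a point of $\Tan$ within $O(\|v\|^2)$ of $v$, and $\Pi v$ is at least as close. This is Condition~\ref{Cflat}(a). For small $t\in\Tan$, define $\gamma(t)$ by replacing its zero block $\Delta_{22}$ with the right side of \eqref{schur}. This gives Condition~\ref{Cflat}(b).
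\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Conditions~\ref{Cquad} and~\ref{Cflat} hold by Propositions~\ref{Pglm} and~\ref{Prank}. Proposition~\ref{Pcons} gives existence and consistency, and Proposition~\ref{Plin} gives \eqref{influence}. As $\sqrt n\,s_n\to N(0,W)$, the limit law is $N(0,\Pi W\Pi^T)$. Self-adjointness of $\Pi$ means $\Pi^TJ=J\Pi$, that is, $W\Pi^T=\Pi W$. Hence $\Pi W\Pi^T=\Pi^2W=\Pi W$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}\small

\item Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.} 29, 813--828.

\item Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. \emph{Ann. Math. Statist.} 22, 327--351.

\item Bastani, O. (2024). Asymptotic normality of generalized low-rank matrix sensing via Riemannian geometry. arXiv:2407.10238.

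\item Bura, E., Duarte, S., Forzani, L., Smucler, E. and Sued, M. (2017). Asymptotic theory for maximum likelihood estimates in reduced-rank multivariate generalised linear models. arXiv:1710.04349.

\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.

\item Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. \emph{Ann. Statist.} 22, 1993--2010.

\item Gilbert, S. and Zem\v{c}\'ik, P. (2006). Who's afraid of reduced-rank parameterizations of multivariate models? Theory and example. \emph{J. Multivariate Anal.} 97, 925--945.

\item Guillemin, V. and Pollack, A. (1974). \emph{Differential Topology}. Prentice-Hall.

\item Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

\item Izenman, A. J. (1975). Reduced-rank regression for the multivariate linear model. \emph{J. Multivariate Anal.} 5, 248--264.

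\item Kapla, D. and Bura, E. (2025). Generalized multi-linear models for sufficient dimension reduction on tensor valued predictors. arXiv:2502.20216.

\item Pollard, D. (1984). \emph{Convergence of Stochastic Processes}. Springer.

\item Reinsel, G. C. and Velu, R. P. (1998). \emph{Multivariate Reduced-Rank Regression}. Springer.

\item Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. \emph{J. Amer. Statist. Assoc.} 81, 142--149.

\item Shapiro, A. (2000). On the asymptotics of constrained local M-estimators. \emph{Ann. Statist.} 28, 948--960.

\item van der Vaart, A. W. (2000). \emph{Asymptotic Statistics}. Cambridge University Press.

\item Yee, T. W. and Hastie, T. J. (2003). Reduced-rank vector generalized linear models. \emph{Statistical Modelling} 3, 15--41.

\end{list}

\end{document}
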